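# Control at a Distance: Sharp Sample-Size Thresholds for Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Stein discrepancy (KSD) can tend to zero while the sample escapes to infinity. How small must the KSD of $n$ points be to rule this out? We determine the threshold for dissipative targets and a class of kernels that includes the Gaussian, Matérn, Wendland and all inverse-multiquadric (IMQ) kernels. For the Gaussian kernel and a linearly growing score, the threshold is $n^{1/d-1/2}$ in dimension $d\ge3$ and $(\log n)^{-1/2}$ in dimension two. A KSD of smaller order forces weak convergence, and a KSD of that order does not.

Letting $n\to\infty$ gives a necessary and sufficient condition for convergence control. It decides the cases left between the positive and negative theorems of Gorham and Mackey (2017). The Gaussian KSD fails in the plane, and for $d\ge2$ the kernel $(\varepsilon+|x-y|^2)^{-a/2}$ succeeds exactly when $a<2$. We obtain matching thresholds for moments as well. Every threshold lies above the Monte Carlo rate, so that rate certifies convergence even for kernels that lack convergence control.

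## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$ with density $p$ and score $s=\nabla\log p$. Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. The KSD [6, 7, 10] of a probability measure $\mu$ is

$$
S(\mu)=\sup_{\|g\|_{\mathcal H^d}\le1}\int\mathcal Tg\,d\mu,\qquad \mathcal Tg=s\cdot g+\nabla\cdot g .
$$

It can be computed from a sample without normalizing $p$. Its use as a certificate depends on *convergence control*: $S(\mu_m)\to0$ should imply that $\mu_m$ converges weakly to $P$.

Gorham and Mackey [7] proved control for common kernels when $d=1$. They also proved it in every dimension for the IMQ kernel

$$
k(x,y)=(\varepsilon+|x-y|^2)^{-a/2},\qquad \varepsilon>0,\ a>0,
$$

when $a<2$. They proved failure when $d\ge3$ and the kernel decays faster than $r^{-2d/(d-2)}$. This leaves undecided the Gaussian and Matérn kernels in the plane, every $a\ge2$ in the plane, and the range $2\le a\le 2d/(d-2)$ in higher dimensions. It also leaves open what a small KSD proves when control fails.

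Our approach starts from an observation of Bouhsine [4]: multiplying a decaying IMQ section by a polynomial alignment factor produces a function with a nonzero trace at infinity. The Stein operator performs such a multiplication, since

$$
\mathcal T(-xF)=\underbrace{(-x\cdot s(x))}_{\text{alignment}}\ \underbrace{F(x)}_{\text{decaying profile}}-\,dF(x)-x\cdot\nabla F(x). \tag{1}
$$

For a standard Gaussian target and $F=(\varepsilon+|x|^2)^{-1}$, this function tends to $1$ at infinity, so it counts escaping mass. The issue is the RKHS norm needed to produce such a trace.

We first ask what that norm is when the trace is needed only at $n$ sample points. At moderate radii it can be produced by broad profiles. At large radii it is cheaper to place one narrow profile on each sample point. Taking the cheaper option on each dyadic shell gives an explicit series $I(n)$.

We then ask whether this cost is optimal. It is: distributing mass among the scales in proportion to the terms of $I(n)$ gives escaping samples with $S^2=O(1/I(n))$.

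Finally, we ask what the threshold means for algorithms. Since $I(n)=o(n)$, known KSD bounds of order $n^{-1/2}$ become convergence theorems.

**Contributions.**

1. *A small KSD certifies a finite sample.* If $S(\mu_n)=o(I(n)^{-1/2})$, then $\mu_n$ converges to $P$. There are versions for moments, and for weighted and unweighted samples (Section 2).
2. *The threshold is sharp.* Whenever $I(n)\to\infty$, the $o$ cannot be replaced by $O$ (Section 3).
3. *Convergence control is classified.* It holds exactly when $I(\infty)<\infty$. This decides every Gaussian, Matérn, Wendland and IMQ case in every dimension (Section 4).

Section 5 applies these results to Stein points and Stein variational gradient descent (SVGD).

## 2 What Alignment Certifies: Convergence Below the Threshold

**Notation.** The density $p$ is positive and $C^1$. For some $\gamma,c_0,L>0$, we assume

$$
|s(x)|\le L(1+|x|)^\gamma,\qquad x\cdot s(x)\le-c_0|x|^{1+\gamma}+L. \tag{T}
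$$

The distantly dissipative targets with Lipschitz score studied in [7] satisfy (T) with $\gamma=1$.

Except in Proposition 3, the kernel is $k(x,y)=\int e^{i\xi\cdot(x-y)}\lambda(\xi)\,d\xi$. Here $\lambda:\mathbb R^d\setminus\{0\}\to(0,\infty)$ is even, $\int(1+|\xi|^2)\lambda<\infty$, and:

- **(K1)** $\lambda$ is bounded away from zero on bounded sets.
- **(K2)** For some $\Lambda$, we have $\lambda(\eta)\le\Lambda\lambda(\xi)$ whenever $0<|\xi|\le\min(1,|\eta|)$.

These conditions cover the Gaussian and IMQ kernels and the $C^2$ Matérn and Wendland kernels (Appendix D.1).

A sequence $\mu_m$ *$q$-converges* if it converges weakly to $P$ and $\int|x|^qd\mu_m\to\int|x|^qdP$. This is weak convergence for $q=0$ and $q$-Wasserstein convergence for $q>0$. We consider two classes of samples, each with a range of moments and an exponent $u$.

| Class of size $n$ | Measures | Admissible $q$ | $u$ |
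|---|---|---|---|
| Weighted | probability measures with at most $n$ atoms | $0\le q<\gamma$ | $0$ |
| Unweighted | $\frac1n\sum_{i=1}^n\delta_{x_i}$ | $0\le q<\min(2\gamma,\gamma+1)$ | $q$ |

The weighted class of size $n=\infty$ consists of all probability measures with a finite $\gamma$-th moment. Put $R_j=2^j$ and define

$$
\kappa_j=R_j^2\int_{|\xi|\le1/R_j}|\xi|^2\lambda(\xi)\,d\xi,
\qquad
I(n)=\sum_{j\ge0}\frac{R_j^{2(q-\gamma)}}{\kappa_j+R_j^{u}/n}. \tag{2}
$$

Constants $c,C>0$ may change from line to line and depend only on $P$, $k$, $d$ and $q$.

**Theorem 1 (Finite-sample convergence control).** *Fix either class and an admissible $q$. Every $\mu$ of size $n$ in that class satisfies, for all $r\ge1$,*

$$
\int_{|x|>r}|x|^q\,d\mu\le C\Big(r^{-(\gamma+1-q)}+\sqrt{I(n)}\,S(\mu)+I(n)S(\mu)^2\Big). \tag{3}
$$

*If $\mu_m$ has size $n_m$ and $I(n_m)S(\mu_m)^2\to0$, then $\mu_m$ $q$-converges. In the weighted class, size $\infty$ is allowed whenever $I(\infty)<\infty$.*

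Nothing is assumed about how the points were generated, where they lie or how they are spaced. The proof is in Appendix B.

## 3 What Distance Hides: Escape at the Threshold

The series (2) also tells us how to build the worst sample.

**Theorem 2 (Sharpness).** *Fix either class and an admissible $q$, and suppose $I(\infty)=\infty$. There are measures $\mu_n$ of size $n$ in that class, and radii $r_n\to\infty$, such that*

$$
S(\mu_n)^2\le\frac{C}{I(n)}\to0,
\qquad
\liminf_{n\to\infty}\int_{|x|>r_n}|x|^q\,d\mu_n>0 .
$$

*In particular, no subsequence $q$-converges. For $q=0$, the measures can be taken unweighted with $\mu_n(|x|\le r_n)\to0$.*

The building blocks of the construction do not depend on the kernel. They therefore give an obstruction without translation invariance. As in [7], $C_b^{(1,1)}$ denotes the kernels for which $k$ and $\nabla_x\nabla_yk$ are bounded and continuous.

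**Proposition 3 (Critical decay already fails).** *Assume (T) and $d\ge2\gamma$. Let $k\in C_b^{(1,1)}$ be any positive-semidefinite kernel with*

$$
|k(x,y)|\le C(1+|x-y|)^{-2\gamma}.
$$

*Then there are unweighted samples $\mu_m$ with $S(\mu_m)\to0$ and $\mu_m(B)\to0$ for every ball $B$.*

For $\gamma=1$, this strengthens [7, Theorem 6]. The dimension drops from $3$ to $2$, the decay condition $o(r^{-2d/(d-2)})$ becomes $O(r^{-2})$, and the target need not be Gaussian. The exponent $2$ is optimal by [7, Theorem 8]. Appendix C proves both results of this section.

## 4 Exact Classification of Standard Kernels

Theorems 1 and 2 combine into a test that involves the target only through $\gamma$.

**Corollary 4 (Criterion for convergence control).** *Let $0\le q<\gamma$. The condition $S(\mu_m)\to0$ implies $q$-convergence for all sequences with finite $\gamma$-th moments if and only if*

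$$
\sum_{j\ge0}\frac{R_j^{2(q-\gamma)}}{\kappa_j}<\infty .
$$

For the Gaussian, Matérn and Wendland kernels, $\kappa_j\asymp R_j^{-b}$ with $b=d$. For the IMQ kernel with $a\ne d$, the same holds with $b=\min(a,d)$. In these cases,

$$
I(n)\asymp
\begin{cases}
1,& b<2(\gamma-q),\\
\log n,& b=2(\gamma-q),\\
n^{(b-2(\gamma-q))/(b+u)},& b>2(\gamma-q).
\end{cases} \tag{4}
$$

When $a=d$, the quantity $\kappa_j$ has an additional logarithmic factor. Appendix D.1 contains the calculations.

**Table 1.** The threshold $I(n)^{-1/2}$ for weak convergence when $\gamma=1$, up to constants. An entry $1$ means that convergence control holds. Every other entry means that control fails, and that a KSD of smaller order still forces convergence.

| Kernel | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| IMQ, $a<2$ | $1$ | $1$ | $1$ |
| IMQ, $a=2$ | $1$ | $(\log\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |
| IMQ, $2<a<d$ | | | $n^{1/a-1/2}$ |
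| IMQ, $a=d\ge3$ | | | $n^{1/d-1/2}(\log n)^{1/d}$ |
| IMQ, $a>\max(2,d)$ | $1$ | $(\log n)^{-1/2}$ | $n^{1/d-1/2}$ |
| Gaussian, Matérn, Wendland | $1$ | $(\log n)^{-1/2}$ | $n^{1/d-1/2}$ |

**Other tails and higher moments.** For general $\gamma$, the Gaussian KSD controls weak convergence exactly when $\gamma>d/2$. For $\gamma=1$, the default IMQ kernel ($a=1$) controls $q$-convergence exactly when $q<1/2$. On unweighted samples in dimension $d\ge2$, that kernel still certifies $1$-Wasserstein convergence once $S(\mu_n)=o(n^{-1/4})$, and this rate is sharp.

## 5 From Discrepancy Bounds to Sampling Algorithms

The usual Monte Carlo rate lies below every threshold.

**Corollary 5 (The Monte Carlo rate always suffices).** *In either class, if $\mu_n$ has size $n$ and $S(\mu_n)=O(n^{-1/2})$, then $\mu_n$ $q$-converges for every admissible $q$.*

For unweighted samples and $\gamma=1$, this covers all $q<2$. The value $q=2$ cannot be included. Adding one point at distance $\sqrt n$ preserves the rate $O(n^{-1/2})$ and contributes about $1$ to the second moment.

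**Corollary 6 (Stein points and SVGD).** *Let $q$ be admissible for the unweighted class.*

1. *Choose $x_1,x_2,\dots$ greedily, so that $x_n$ minimizes $n^2S(\frac1n\sum_{i\le n}\delta_{x_i})^2$ up to a fixed additive error. Then the empirical measures $q$-converge.*
2. *Let $\mu^n_t$ be the empirical measure of continuous-time SVGD [12] with $n$ particles, under the hypotheses of Appendix A.2. Let $T_n\ge n$ be arbitrary, and let $t_n$ be independent and uniform on $[0,T_n]$. Then $\mu^n_{t_n}$ $q$-converges in probability.*

Both statements apply to the unmodified Gaussian kernel in every dimension. The proofs are in Appendix D.2.

## 6 Conclusion and Discussion

A single series measures the cost of a far-field trace on $n$ points. Its growth gives the order of KSD that certifies convergence, and its boundedness is equivalent to convergence control. In dimension $d\ge3$, for targets with $\gamma=1$, an escaping sample can drive the Gaussian KSD down to order $n^{1/d-1/2}$ but no further.

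The results have three limits. They concern fixed dimension and bandwidth, and they do not give a rate in Wasserstein distance. Condition (K2) excludes some strongly anisotropic kernels, such as products of slowly decaying one-dimensional kernels. For $\gamma>1$, the unweighted range $\gamma+1\le q<2\gamma$ is not treated.

---

**Appendix guide.** Background and earlier work are in Appendix A. Appendix B builds the test fields for Theorem 1. Appendix C builds the escaping samples for Theorem 2 and Proposition 3. Appendix D evaluates the series and proves the corollaries.

## A Background, Notation, and Related Work

### A.1 Preliminaries and notation

For an admissible $q$, the two exponents

$$
\tau=\gamma+1-q,\qquad \sigma=2\gamma-2q+u
$$

are positive. Write $\omega_j=\kappa_j/R_j^2=\int_{|\xi|\le1/R_j}|\xi|^2\lambda$, and note that $0<\kappa_j\le k(0,0)$.

The $j$-th term of $I(n)$ is at most $nR_j^{-\sigma}$. Monotone and dominated convergence give the first two of the following properties, and the others are immediate:

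$$
I(n)\uparrow I(\infty),\quad I(n)=o(n),\quad c\le I(n)\le Cn,\quad I(3n)\le3I(n). \tag{5}
$$

Integrating (T) along rays gives $p(x)\le Ce^{-c|x|^{1+\gamma}}$, so $P$ has all moments.

### A.2 RKHS background and external results

The space $\mathcal H^d$ consists of the real fields $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi$ with

$$
\|g\|^2=\int|\hat g|^2/\lambda<\infty .
$$

Define $\Phi_x(\xi)=(s(x)+i\xi)e^{i\xi\cdot x}$, an element of $L^2(\lambda;\mathbb C^d)$, and let $\Phi_\mu=\int\Phi_x\,d\mu(x)$. Since $\mathcal Tg(x)=\int\Phi_x\cdot\hat g\,d\xi$, duality and (T) give

$$
S(\mu)=\|\Phi_\mu\|_{L^2(\lambda)},\qquad \|\Phi_x\|_{L^2(\lambda)}\le C(1+|x|)^\gamma. \tag{6}
$$

Integration by parts gives $\Phi_P=0$.

A weakly convergent sequence with limit $P$ $q$-converges if and only if $\lim_{r\to\infty}\limsup_m\int_{|x|>r}|x|^qd\mu_m=0$; see [15, Theorem 7.12].

Corollary 6(2) uses the following result [2, Theorem 1 and Remark 1]. Suppose that:

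- $k$ is translation invariant, and $k$ and $\log p$ are $C^3$;
- $\sup_x(-\Delta\log p(x))<\infty$, and the SVGD particle flow is globally defined;
- the initial joint law has a $C^2$ density with relative entropy at most $Cn$ with respect to $P^{\otimes n}$.

Then, with a constant independent of $n$ and $T$,

$$
\frac1T\int_0^T\mathbb E\,S(\mu^n_t)^2\,dt\le\frac CT+\frac Cn . \tag{7}
$$

### A.3 Related work

**Convergence control.** The closest earlier work is [7]. Its Theorems 5 and 8 give the entries equal to $1$ in Table 1 for its target class. Its Theorem 6 constructs escaping samples from well-separated points in a single ball. Proving tightness with a radial vector field whose Stein transform is large at infinity also comes from [7].

Barp et al. [3] extend the positive theory to broader targets and kernels, and prove failure results for heavy-tailed targets. Lemma 10 below is a special case of their results on tight sequences, and we include its short proof. A recent account of the area is [11]. We know of no earlier matching thresholds in the sample size, and of no earlier resolution of the gap in [7].

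**Moments.** Kanagawa et al. [9] show that standard KSDs fail to control moments of order $q>\gamma$. They give conditions on the kernel that ensure moment control, and construct kernels that satisfy them. Corollary 4 locates the exact boundary for unmodified kernels, which can be well below $\gamma$.

**Algorithms.** Chen et al. [5] prove KSD bounds for greedy Stein points, and deduce weak convergence for kernels with convergence control. For SVGD, [2] proves weak convergence of time-averaged marginals at horizon $T=n$, using an entropy bound that grows with $T/n$. The Wasserstein bounds of [1, 2] are quantitative, but they add a bilinear term to the kernel. Corollary 6 is qualitative, needs no added term and allows arbitrarily long horizons.

**Borrowed techniques.** The far-field trace viewpoint, and the use of averaging to bound the cost of a polynomial response, were suggested by [4], which does not consider Stein discrepancies. Weighting scales by reciprocal energy is the series law of electrical networks [13]. The sampling step is Maurey's argument [14]. The one-step greedy estimate is classical [8].

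## B What Alignment Certifies: Proof of Theorem 1

### B.1 A band-limited profile

Choose a nonzero, real, even Schwartz function $v$ whose Fourier transform is supported in $\{|\xi|\le1/2\}$. Set

$$
f=v^2*e^{-\sqrt{1+|\cdot|^2}} .
$$

Then $f$ is a positive, even Schwartz function with $|\nabla f|\le f$. Moreover, $f(x)=\int e^{i\xi\cdot x}\varphi(\xi)\,d\xi$, where $\varphi$ is smooth, even and supported in the closed unit ball. Evenness gives $\nabla\varphi(0)=0$, so

$$
|\nabla\varphi(\xi)|\le C|\xi|\,\mathbf 1_{|\xi|\le1}. \tag{8}
$$

**Lemma 7 (Alignment).** *If $F\ge0$ is $C^1$ and $|\nabla F|\le F$, then*

$$
\mathcal T(-xF)\ge\tfrac{c_0}2|x|^{1+\gamma}F-CF .
$$

*Proof.* By (1) and (T), the left side is at least $(c_0|x|^{1+\gamma}-L-d-|x|)F$. Since $\gamma>0$, we have $|x|\le\frac{c_0}2|x|^{1+\gamma}+C$. ∎

### B.2 Broad and narrow fields

**Lemma 8 (Broad fields).** *Let $h\ge0$ be bounded and measurable on the unit ball, and put*

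$$
F(x)=\int_{|\eta|\le1}f(|\eta|x)\,h(\eta)|\eta|^2\lambda(\eta)\,d\eta .
$$

*Then $|\nabla F|\le F$, $xF\in\mathcal H^d$, and $\|xF\|^2\le C\int_{|\eta|\le1}h^2|\eta|^2\lambda\,d\eta$.*

*Proof.* The gradient bound follows from $|\nabla f|\le f$ and $|\eta|\le1$.

The field $xf(\rho x)$ has Fourier amplitude $i\rho^{-d-1}(\nabla\varphi)(\xi/\rho)$, whose $L^1$ norm is $C/\rho$. Fubini's theorem therefore applies to $g=xF$. By (8),

$$
|\hat g(\xi)|\le C|\xi|\int_{|\xi|\le|\eta|\le1}|\eta|^{-d}h(\eta)\lambda(\eta)\,d\eta .
$$

Condition (K2) gives $\int_{|\xi|\le|\eta|\le1}|\eta|^{-d-1}\lambda(\eta)\,d\eta\le C\lambda(\xi)/|\xi|$. By Cauchy–Schwarz,

$$
\frac{|\hat g(\xi)|^2}{\lambda(\xi)}\le C|\xi|\int_{|\xi|\le|\eta|\le1}|\eta|^{1-d}h(\eta)^2\lambda(\eta)\,d\eta .
$$

Integrate in $\xi$ and use $\int_{|\xi|\le|\eta|}|\xi|\,d\xi=C|\eta|^{d+1}$. ∎

**Lemma 9 (Narrow fields).** *Let $\mathcal Z\subset\{|z|\ge1\}$ be finite, with distinct points at distance at least $1$. For $b_z\ge0$, put $F(x)=\sum_{z\in\mathcal Z}b_zf(x-z)$. Then*

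$$
|\nabla F|\le F,\qquad F\le C\max_zb_z,\qquad \|xF\|^2\le C\sum_zb_z^2|z|^2 .
$$

*Proof.* The gradient bound is immediate. Let $\tilde f(y)=(1+|y|)f(y)$. Separation and rapid decay give $\sup_x\sum_z\tilde f(x-z)\le C$, which proves the second bound.

Since $|x|\le|z|(1+|x-z|)$, Cauchy–Schwarz gives

$$
|xF(x)|^2\le\Big(\sum_zb_z|z|\tilde f(x-z)\Big)^2\le C\sum_zb_z^2|z|^2\tilde f(x-z).
$$

The Fourier amplitude of $xF$ is supported in the unit ball. By (K1) and Plancherel's theorem, $\|xF\|^2\le C\int|xF|^2dx$. The third bound follows. ∎

### B.3 The tail inequality

Fix $r\ge1$ and an integer $J$, and write $I=I(n)$. Consider the indices $j\le J$ with $R_j>r$, and their shells $A_j=\{R_j/2<|x|\le R_j\}$. Let $A$ be the union of these shells and put

$$
M=\int_A|x|^q\,d\mu<\infty .
$$

Every $x\in A$ has $|x|>\max(1,r/2)$. Call such an index *broad* if $\kappa_j\ge R_j^u/n$, and *narrow* otherwise. When $n=\infty$, every index is broad.

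*Broad shells.* Let $F_1$ be the function of Lemma 8 with

$$
h(\eta)=\sum_{j\text{ broad}}\frac{R_j^{-\tau}}{\omega_j}\,\mathbf 1_{|\eta|\le1/R_j}.
$$

The $j$-th summand of $F_1(x)$ is $R_j^{-\tau}$ times an average of $f(|\eta|x)$ over $|\eta|\le1/R_j$. Hence $F_1\le Cr^{-\tau}$ everywhere. On a broad shell $A_j$ we have $|\eta||x|\le1$ in that average, so $F_1(x)\ge cR_j^{-\tau}\ge c|x|^{-\tau}$.

Expanding the square, with all sums over broad indices, gives

$$
\int h^2|\eta|^2\lambda\le2\sum_{i\le j}\frac{R_i^{-\tau}R_j^{-\tau}}{\omega_i}\le C\sum_i\frac{R_i^{-2\tau}}{\omega_i}=C\sum_i\frac{R_i^{2(q-\gamma)}}{\kappa_i}\le CI .
$$

Thus $\|xF_1\|^2\le CI$.

*Narrow shells.* Let $\mathcal Z$ be a maximal $1$-separated subset of the atoms of $\mu$ that lie in narrow shells. Let $F_2$ be the function of Lemma 9 with $b_z=|z|^{-\tau}$. Then $F_2\le Cr^{-\tau}$.

Every atom $x$ in a narrow shell is within distance $1$ of some $z\in\mathcal Z$, and $|z|\le2|x|$. Hence $F_2(x)\ge c|x|^{-\tau}$ at such atoms.

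For a narrow index $j$, the $j$-th term of (2) shows that $R_j^{2(q-\gamma)}\le2IR_j^u/n$. Therefore

$$
\|xF_2\|^2\le C\sum_{z\in\mathcal Z}|z|^{2(q-\gamma)}\le CI\cdot\frac1n\sum_{z\in\mathcal Z}|z|^u .
$$

In the weighted class, $u=0$ and $|\mathcal Z|\le n$, so the last factor is at most $1$. In the unweighted class, $u=q$ and every atom has mass at least $1/n$, so it is at most $M$.

*Combining the fields.* Put $g=-x(F_1+F_2)$, so that $\|g\|^2\le CI(1+M)$. Since $1+\gamma-\tau=q$, Lemma 7 gives

$$
\mathcal Tg\ge c|x|^q\mathbf 1_A-Cr^{-\tau}\qquad\mu\text{-almost everywhere}.
$$

Integrating against $\mu$ gives

$$
M\le Cr^{-\tau}+C\sqrt I\,S(\mu)\,(1+\sqrt M).
$$

Young's inequality bounds the term containing $\sqrt M$ by $M/2+CIS(\mu)^2$. Absorb $M/2$ and let $J\to\infty$. The shells then cover $\{|x|>r\}$, which proves (3).

### B.4 Identification of the limit

**Lemma 10.** *If $S(\mu_m)\to0$ and $\mu_m$ converges weakly to a probability measure $\mu$, then $\mu=P$.*

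*Proof.* Let $g$ be a Schwartz field with compactly supported Fourier transform. By (K1), $g\in\mathcal H^d$. By (T), $\mathcal Tg$ is bounded and continuous. Hence $\int\mathcal Tg\,d\mu=0$.

Such fields are dense in the Schwartz space, and $s$ grows polynomially. The identity therefore holds for all Schwartz fields, and by mollification for all compactly supported $C^1$ fields.

Take $g=\zeta/p$ with $\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Then $\mathcal Tg=(\nabla\cdot\zeta)/p$, so the measure $p^{-1}\mu$ has zero distributional gradient. It is thus a multiple of Lebesgue measure, and $\mu=P$. ∎

Now suppose that $I(n_m)S(\mu_m)^2\to0$. By (5), $S(\mu_m)\to0$. By (3),

$$
\limsup_m\int_{|x|>r}|x|^q\,d\mu_m\le Cr^{-\tau}.
$$

The sequence is therefore tight, and Lemma 10 identifies every subsequential limit as $P$. The same bound upgrades weak convergence to $q$-convergence. This proves Theorem 1. ∎

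## C What Distance Hides: Proofs of Theorem 2 and Proposition 3

### C.1 Centered blocks

**Lemma 11 (One block per scale).** *Under (T), there are probability measures $\nu_j$ with smooth densities $\psi_j\le CR_j^{-d}$, supported in $\{|x|\le CR_j\}$, such that the fields $U_j=R_j^{-\gamma}(s\psi_j-\nabla\psi_j)$ satisfy*

$$
\int U_j\,dx=0,\qquad |U_j|\le CR_j^{-d}\,\mathbf 1_{|x|\le CR_j}.
$$

*Proof.* Fix a smooth probability density $\psi$ supported in the unit ball. For $R\ge1$, put

$$
G(y)=\int\log p(y+Rz)\,\psi(z)\,dz .
$$

Let $D\ge2$, $|y|=DR$, $|z|\le1$ and $x=y+Rz$. Then $|x|\ge(D-1)R\ge1$, and (T) gives

$$
y\cdot s(x)=x\cdot s(x)-Rz\cdot s(x)\le-\Big(c_0-\frac{2^\gamma L}{D-1}\Big)|x|^{1+\gamma}+L .
$$

For a large $D$ independent of $R$, this is negative. Thus $y\cdot\nabla G(y)<0$ on the sphere $|y|=DR$. The maximum of $G$ over the closed ball is therefore attained at an interior point $y_R$, where $\nabla G(y_R)=0$.

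Set $\psi_j(x)=R_j^{-d}\psi((x-y_{R_j})/R_j)$. Then $\int s\psi_j=0$ and $\int\nabla\psi_j=0$. The pointwise bounds follow from (T). ∎

The density bound implies

$$
\nu_j(|x|\le r)\le C\min\{1,(r/R_j)^d\}. \tag{9}
$$

Let $V_j(\xi)=\int e^{i\xi\cdot x}U_j(x)\,dx$. Integration by parts and the zero mean of $U_j$ give, respectively,

$$
\Phi_{\nu_j}=R_j^\gamma V_j,\qquad |V_j(\xi)|\le CR_j|\xi|. \tag{10}
$$

### C.2 Interaction between scales

**Lemma 12.** *For finitely many coefficients $\alpha_j\ge0$,*

$$
\Big\|\sum_j\alpha_jV_j\Big\|_{L^2(\lambda)}^2\le C\sum_{i\le j}\alpha_i\alpha_j2^{i-j}\kappa_j .
$$

*Proof.* *A monotone majorant.* Put $\ell(\rho)=\sup\{\lambda(\eta):|\eta|\ge\min(\rho,1)\}$. This function is nonincreasing and $\lambda(\xi)\le\ell(|\xi|)$. By (K2), $\ell(\rho)\le\Lambda\lambda(\xi)$ whenever $0<|\xi|\le\rho\le1$. Consequently,

$$
\ell(|\xi|)\le\Lambda\lambda(\xi)\ \text{ for }0<|\xi|\le1,\qquad R_j^{-d}\ell(1/R_j)\le C\kappa_j. \tag{11}
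$$

*An unweighted estimate.* For $i\le j$, Lemma 11 gives

$$
\int|U_i||U_j|\le CR_j^{-d}=C\,2^{-d(j-i)/2}(R_iR_j)^{-d/2}.
$$

By Plancherel's theorem and the Schur test, every set of indices $\mathcal J$ satisfies

$$
\int\Big|\sum_{j\in\mathcal J}\alpha_jV_j\Big|^2d\xi\le C\sum_{j\in\mathcal J}\alpha_j^2R_j^{-d}. \tag{12}
$$

*Level sets.* For $t>0$, define

$$
E_t=\{\xi\ne0:\ell(|\xi|)>t\},\qquad \mathcal J_t=\{j:\ell(1/R_j)>t\}.
$$

Also put $B(\xi)=|\xi|\sum_{j:R_j|\xi|\le1}\alpha_jR_j$, which vanishes for $|\xi|>1$. If $\xi\in E_t$ and $j\notin\mathcal J_t$, monotonicity of $\ell$ forces $|\xi|<1/R_j$. Apply (10) to these indices and (12) to the others:

$$
\int_{E_t}\Big|\sum_j\alpha_jV_j\Big|^2d\xi\le C\int_{E_t}B^2\,d\xi+C\sum_{j\in\mathcal J_t}\alpha_j^2R_j^{-d}.
$$

Integrating over $t>0$ and using (11) gives

$$
\Big\|\sum_j\alpha_jV_j\Big\|_{L^2(\lambda)}^2\le C\int B^2\lambda+C\sum_j\alpha_j^2\kappa_j .
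$$

Finally,

$$
\int B^2\lambda\le2\sum_{i\le j}\alpha_i\alpha_jR_iR_j\omega_j=2\sum_{i\le j}\alpha_i\alpha_j2^{i-j}\kappa_j .\qquad∎
$$

### C.3 Proof of Theorem 2

Let $N=n$ if $u=q$, and $N=\lfloor n/2\rfloor$ otherwise. It suffices to treat large $n$. By (5), $I(N)\asymp I(n)\to\infty$.

*Step 1: weights for the scales.* Put

$$
\theta_j=\frac{R_j^u}{N\kappa_j+R_j^u}\in(0,1),
\qquad\text{so that}\qquad
I(N)=N\sum_j\theta_jR_j^{-\sigma}.
$$

Since $\kappa_j\le k(0,0)$, the series $\sum_j\theta_j$ diverges. Let $J$ be the first index with $\sum_{j\le J}\theta_j\ge1$. This sum is at most $2$.

Set $Z=N\sum_{j\le J}\theta_jR_j^{-\sigma}$. Then $Z\ge NR_J^{-\sigma}$, while the remaining terms of $I(N)$ sum to at most $CNR_J^{-\sigma}$. Hence $Z\asymp I(N)$.

We also have

$$
R_J^u\le CN. \tag{13}
$$

This is clear for $J\le1$. Otherwise one of $\theta_{J-2},\theta_{J-1}$ is below $1/2$, and the corresponding index satisfies $R_j^u<Nk(0,0)$.

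Define $\pi_j=N\theta_jR_j^{-\sigma}/Z$ for $j\le J$, and $\pi_j=0$ for $j>J$. Then

$$
\sum_j\pi_j=1,\qquad \pi_j\kappa_j\le\frac{R_j^{2(q-\gamma)}}Z,\qquad \sum_j\pi_jR_j^\sigma\le\frac{2N}Z. \tag{14}
$$

*Step 2: a random sample.* One trial proceeds as follows. With probability $\pi_jR_j^{-u}$, draw $X\sim\nu_j$ and set $w=R_j^{u-q}\in(0,1]$. With the remaining probability, set $w=0$ and $X=0$. Draw $X'\sim P$ independently and form

$$
\chi=w\delta_X+(1-w)\delta_{X'} .
$$

Let $\mu$ be the average of $N$ independent copies of $\chi$. If $u=q$, then $w\in\{0,1\}$ and $\mu$ is an unweighted sample of size $n$. Otherwise $\mu$ has at most $2N\le n$ atoms. In both cases it belongs to the required class.

*Step 3: its discrepancy.* Put $\alpha_j=\pi_jR_j^{\gamma-q}$. Since $\Phi_P=0$, equation (10) gives $\mathbb E\Phi_\chi=\sum_j\alpha_jV_j$. By (14), $\alpha_j\kappa_j\le R_j^{q-\gamma}/Z$. Lemma 12 now yields

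$$
\|\mathbb E\Phi_\chi\|^2\le\frac CZ\sum_i\pi_i\sum_{j\ge i}2^{-\tau(j-i)}\le\frac CZ .
$$

By (6), (14) and $Z\le CN$,

$$
\mathbb E\|\Phi_\chi\|^2\le C+C\sum_j\pi_jR_j^{-u}R_j^{2(u-q)}R_j^{2\gamma}=C+C\sum_j\pi_jR_j^\sigma\le\frac{CN}Z .
$$

Independence gives

$$
\mathbb E\,S(\mu)^2\le\|\mathbb E\Phi_\chi\|^2+\frac1N\mathbb E\|\Phi_\chi\|^2\le\frac CZ. \tag{15}
$$

*Step 4: its tail.* By (14), $\pi_j\to0$ for each fixed $j$ as $n\to\infty$. Dominated convergence gives $\sum_j\pi_j\min\{1,(r/R_j)^d\}\to0$ for each fixed $r$. By (9), we can choose $r_n\to\infty$ so slowly that

$$
e_n:=\sum_j\pi_j\nu_j(|x|\le r_n)\to0 .
$$

Again by (9), there is $c_1>0$ with $\nu_j(|x|\le c_1R_j)\le1/2$ for all $j$. Put $Y=w|X|^q\mathbf 1_{|X|>r_n}$. Using (13) for the second bound,

$$
\mathbb EY\ge c_1^q\big(\tfrac12-e_n\big),\qquad \mathbb EY^2\le C\sum_j\pi_jR_j^u\le CN .
$$

The average $\bar Y$ over the $N$ trials thus has mean at least $c$ and variance at most $C$. By the Paley–Zygmund inequality, $\mathbb P(\bar Y\ge c_2)\ge c_2$ for some $c_2>0$ and all large $n$.

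By (15) and Markov's inequality, $\mathbb P(S(\mu)^2>C'/Z)<c_2$ for a large constant $C'$. Some realization $\mu_n$ therefore satisfies both

$$
S(\mu_n)^2\le\frac{C'}Z,\qquad \int_{|x|>r_n}|x|^q\,d\mu_n\ge\bar Y\ge c_2 .
$$

If $q=0$, then $w=1$ always and $\mathbb E\mu(|x|\le r_n)=e_n$. Two applications of Markov's inequality give a realization with $S(\mu_n)^2\le C/Z$ and $\mu_n(|x|\le r_n)\le3e_n$. ∎

### C.4 Proof of Proposition 3

For $k\in C_b^{(1,1)}$ and compactly supported $\nu$, we have $S(\nu)^2=\iint k_P\,d\nu\,d\nu$ by [7, Proposition 2]. Here $k_P$ is the Stein kernel

$$
k_P(x,y)=\frac{\nabla_x\cdot\nabla_y\big(p(x)k(x,y)p(y)\big)}{p(x)p(y)} .
$$

For a finite mixture $\nu=\sum_j\pi_j\nu_j$, integration by parts gives

$$
S(\nu)^2=\sum_{i,j}\pi_i\pi_j(R_iR_j)^\gamma\iint U_i(x)\cdot U_j(y)\,k(x,y)\,dx\,dy .
$$

Let $i\le j$. By Lemma 11 and $d\ge2\gamma$, the double integral has absolute value at most

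$$
CR_j^{-d}\int_{|z|\le CR_j}(1+|z|)^{-2\gamma}dz\le C(j+1)R_j^{-2\gamma}.
$$

Put $H_m=\sum_{j=0}^m(j+1)^{-1}$, and take $\pi_j=1/((j+1)H_m)$ for $0\le j\le m$. Then

$$
S(\nu)^2\le\frac C{H_m}\sum_i\pi_i\sum_{j\ge i}2^{-\gamma(j-i)}\le\frac C{H_m}.
$$

By (9), $\nu(|x|\le r)\le Cr^d/H_m$. Take $r_m=H_m^{1/(2d)}$.

The empirical measure of $n$ independent draws from $\nu$ has expected squared KSD at most $S(\nu)^2+n^{-1}\int k_P(x,x)\,d\nu$. For large $n$, Markov's inequality gives a realization $\mu_m$ with

$$
S(\mu_m)^2\le C/H_m,\qquad \mu_m(|x|\le r_m)\le CH_m^{-1/2}.
$$

Since $H_m\to\infty$, the proposition follows. ∎

## D Classification and Algorithms: Proofs

### D.1 The criterion and the standard kernels

*Proof of Corollary 4.* The series is $I(\infty)$. If it converges, apply Theorem 1 with $n=\infty$. If it diverges, apply Theorem 2. ∎

*Integrable kernels.* The Gaussian kernel and the $C^2$ Matérn and Wendland kernels have bounded, continuous, strictly positive spectral densities with finite second moment [16]. Hence (K1) and (K2) hold, and $\kappa_j\asymp R_j^{-d}$.

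*IMQ kernels.* The Gaussian mixture formula

$$
(\varepsilon+|z|^2)^{-a/2}=\frac1{\Gamma(a/2)}\int_0^\infty t^{a/2-1}e^{-\varepsilon t}e^{-t|z|^2}dt
$$

gives

$$
\lambda(\xi)=C\int_0^\infty t^{(a-d)/2-1}e^{-\varepsilon t-|\xi|^2/(4t)}\,dt .
$$

This density is positive, radially decreasing and has a finite second moment, so the kernel assumptions hold. For $|\xi|\le1$, it is comparable to $\int_{|\xi|^2}^2t^{(a-d)/2-1}dt$. Therefore

$$
\kappa_j\asymp
\begin{cases}
R_j^{-a},&a<d,\\
(j+1)R_j^{-d},&a=d,\\
R_j^{-d},&a>d.
\end{cases}
$$

*Evaluation of the series.* Suppose $\kappa_j\asymp R_j^{-b}$. The $j$-th term of (2) is comparable to $R_j^{b-2(\gamma-q)}$ while $R_j^{b+u}\le n$, and to $nR_j^{-\sigma}$ afterwards. Summing the two ranges gives (4).

Now let $a=d$, $\gamma=1$ and $q=0$. The crossover occurs at $R_j\asymp(n\log n)^{1/d}$. The terms are comparable to $R_j^{d-2}/(j+1)$ before it and to $nR_j^{-2}$ after it. Thus $I(n)$ is bounded for $d=1$, has order $\log\log n$ for $d=2$, and has order $n(n\log n)^{-2/d}$ for $d\ge3$. This completes Table 1.

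For $a=\gamma=1$, the series of Corollary 4 has terms comparable to $R_j^{2q-1}$, divided by $j+1$ when $d=1$. It converges exactly when $q<1/2$. Failure at $q=1/2$ implies failure for all larger $q$.

### D.2 Sampling algorithms

*Proof of Corollary 5.* By (5), $I(n)S(\mu_n)^2=O(I(n)/n)\to0$. Apply Theorem 1. ∎

*Proof of Corollary 6.* For part 1, put $G_n=\sum_{i\le n}\Phi_{x_i}$, so that $n^2S(\mu_n)^2=\|G_n\|^2$. An infimum is at most an average, and $\Phi_P=0$. Hence

$$
\inf_x\|G_{n-1}+\Phi_x\|^2\le\|G_{n-1}\|^2+\int\|\Phi_x\|^2\,dP(x).
$$

The last integral is finite by (6). It follows that $\|G_n\|^2=O(n)$, and Corollary 5 applies.

For part 2, equations (5) and (7) give

$$
\mathbb E\big[I(n)S(\mu^n_{t_n})^2\big]=O(I(n)/n)\to0 .
$$

Fix a metric for $q$-convergence and $\epsilon>0$. By Theorem 1, there is $\epsilon'>0$, independent of $n$, such that every unweighted sample $\mu$ of size $n$ with $I(n)S(\mu)^2\le\epsilon'$ lies within distance $\epsilon$ of $P$. Otherwise a sequence of exceptions would contradict that theorem. Markov's inequality completes the proof. ∎
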